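# Discounted but Not Forgotten: The Effective Memory of Non-Stationary Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Stationary Direct Preference Optimization (NS-DPO) handles preference drift by discounting the loss of old comparisons at a rate $\gamma$. The discount is usually read as a soft window of $1/(1-\gamma)$ time steps, which suggests that a small $\gamma$ wastes data. We ask how much reward accuracy is lost this way, and show that the error grows by at most a constant factor over the minimax error. For log-linear policies with well-spread features, including all centered log-concave ones, we bound the error of fully trained NS-DPO under arbitrary drift and Bradley–Terry noise. The discount enters the bound only through a bias term. One fixed discount is therefore minimax optimal for all drift profiles at once, with no logarithmic loss. We also prove two limits: a ridge penalty $\lambda$ cuts the memory to about $\log(1/\lambda)/\log(1/\gamma)$ steps, and the bound fails for arbitrary feature distributions.

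## 1. Introduction

Direct Preference Optimization (Rafailov et al., 2023) fits a policy to pairwise comparisons by minimizing a logistic loss. When preferences change during data collection, old comparisons may contradict current ones. Son et al. (2025) address this with NS-DPO, which weights each comparison by a power of $\gamma\in(0,1)$ according to its age.

With $m$ comparisons per time step, the weights sum to at most $h=m/(1-\gamma)$. We call $h$ the *nominal memory*. In dimension $d$, the regret bound of Son et al. contains a term of order $d/h$, so it is uninformative when $h\le d$. Yet in their synthetic study, lowering $\gamma$ from $0.9$ to $0.5$ slows training and barely changes the final reward accuracy. This prompts our question: **if NS-DPO is trained to convergence, can the discount be too strong?**

For reward accuracy and well-spread features, the answer is no, up to a constant factor in the error. However small $\gamma$ is, the minimizer uses the past for about as long as the past can be reconciled with a single linear reward. That length is the one an oracle would choose.

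**Related work.** Analyses of weighted estimators under drift balance a tracking error against an estimation error that grows as the weights concentrate (Russac et al., 2019; Faury et al., 2021; Brock & Nagler, 2026). The discount is then set from knowledge of the drift, or learned by an ensemble (Xie et al., 2026). In our bound the estimation error does not depend on the weights.

For drifting classifiers, Helmbold & Long (1994) fit a consistent hypothesis on a short window. Hanneke et al. (2015) adapt to unknown drift by finding the longest window on which some classifier makes few mistakes. Theirs is the closest guarantee to ours. It is distribution-free, but it assumes noiseless labels, loses a logarithm and requires minimizing the number of mistakes. Their efficient algorithm is tuned to a known drift rate, as is that of Ma et al. (2026). Under our feature assumption, the plain discounted loss adapts with no search over windows and no logarithm, and it tolerates Bradley–Terry noise.

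Two earlier ideas underlie the proof. First, importance weights lose their effect on separable data (Byrd & Lipton, 2019). Our data are generally not separable, and the weights decide which comparisons are given up. Second, stationary logistic data with Gaussian design stay separable until the sample size is of order $d$ times the signal strength (Candès & Sur, 2020; Chardon et al., 2024). We prove a version with drift, non-Gaussian features and a margin.

**Main contributions.** We prove an error bound for NS-DPO that holds for every $\gamma$ and only improves as $\gamma$ decreases (Theorem 1). A matching lower bound shows that every $\gamma\le e^{-m/d}$ is minimax optimal for every drift profile (Corollary 1 and Theorem 2). We determine the memory left by a ridge penalty (Theorem 3) and show that some assumption on the features is needed (Proposition 1).

## 2. Preliminaries

**Dynamic Bradley–Terry model.** At each time $t=1,\dots,T-1$ we observe $m$ comparisons, so $n=m(T-1)$. A comparison of responses $a,a'$ to a prompt $x$ has feature difference $Z=\phi(x,a)-\phi(x,a')\in\mathbb R^d$, where $d\ge2$. Its label is $Y=1$ if $a$ wins and $Y=-1$ otherwise. Comparisons are independent, and the law of $Z$ does not depend on time. At time $t$,
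$$\mathbb P(Y=1\mid Z)=\sigma(\beta_t\,u_t^\top Z),\qquad \|u_t\|=1,\quad \beta_t\in(0,\infty],$$
where $\sigma$ is the sigmoid. The sequence $(\beta_t,u_t)_{t\le T}$ is fixed and unknown. The value $\beta_t=\infty$ gives deterministic labels, as when a reward model picks the winner.

**NS-DPO.** Number the comparisons $k=1,\dots,n$ from newest to oldest, and put $w_k=\gamma^{\lceil k/m\rceil-1}$. For the policy $\pi_\theta\propto\pi_{\rm ref}\exp(\phi^\top\theta/\tau)$, the implicit reward difference is $\theta^\top Z$. The NS-DPO loss with ridge parameter $\lambda\ge0$ is
$$\mathcal L_\lambda(\theta)=\sum_{k=1}^n w_k\,\ell(Y_k\theta^\top Z_k)+\lambda\|\theta\|^2,\qquad \ell(x)=\log(1+e^{-x}).$$

## 3. Learning Beyond the Nominal Memory

Suppose some direction ranks all comparisons of the last $j$ steps correctly, with a margin. Scaling it up lowers their loss exponentially, while the loss of older comparisons grows only linearly. The minimum of $\mathcal L_0$ is then at most $\gamma^j$ times a polynomial factor. A single mistake at age $j/2$ costs about $\gamma^{j/2}$, which is far more. So the minimizer must respect comparisons whose weights look negligible.

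This effect requires the loss to be minimized to a matching accuracy.

**Definition 1.** For $1\le N\le T-1$, an estimator $\hat\theta$ is *$N$-accurate* if
$$\lambda\le\gamma^{2N}\qquad\text{and}\qquad \mathcal L_\lambda(\hat\theta)\le2\inf_\theta\mathcal L_\lambda(\theta)+\gamma^N .$$
It is *fully trained* if $\lambda=0$ and it is $(T-1)$-accurate.

A fully trained estimator always exists and is $N$-accurate for every $N$. Every minimizer of $\mathcal L_0$ is fully trained.

## 4. Theoretical Analysis of Strong Discounting

**Performance measure.** For a fresh comparison at time $T$, let
$$\operatorname{err}(\theta)=\mathbb P(Y\theta^\top Z\le0).$$
This is one minus the reward accuracy. Its least value is the Bayes error $\eta=\operatorname{err}(u_T)$.

**Drift profile.** Let $Y^{(t)}$ and $Y^{(T)}$ be labels of the same $Z$ at times $t$ and $T$, drawn independently given $Z$. Define
$$\rho(N)=\max_{T-N\le t<T}\mathbb P\big(Y^{(t)}\ne Y^{(T)}\big).$$
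This is the population version of the flipped fraction $\rho_{\rm diff}$ of Son et al., indexed by age. We do not use their total variation budget. It can be spent entirely between times $T-1$ and $T$, so by itself it cannot give vanishing error at time $T$.

**Assumption 1 (Well-spread features).** There is $A\ge1$ such that, for every $j\le d$, the orthogonal projection of $Z$ onto any $j$-dimensional subspace has density at most $A^je^{-\|y\|/A}$ at $y$. For $j=2$, the density is also at least $1/A$ when $\|y\|\le1/A$.

Isotropic log-concave laws satisfy this with a universal $A$ (Appendix A), and so do their mixtures. When $\lambda=0$ the problem is invariant under invertible linear maps, so the assumption need only hold in some coordinate system. This covers every centered log-concave law with invertible covariance, whatever its condition number.

Throughout, $c,C>0$ depend only on $A$ and may change from line to line.

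### 4.1. Theoretical Results

**Error bound.** The first result holds for every discount and every drift.

**Theorem 1 (Error of NS-DPO).** Suppose Assumption 1 holds. Let $\gamma\in(0,1)$, let $\hat\theta$ be $N$-accurate, and put
$$\varepsilon=\underbrace{\frac d{mN}}_{\text{learning}}+\underbrace{\rho(N)}_{\text{drift and noise}}+\underbrace{\gamma^{N/4}}_{\text{stale data}} .$$
For every $\delta\in(0,1)$, $\operatorname{err}(\hat\theta)\le C\varepsilon/\delta^2$ with probability at least $1-\delta$. If $d\ge30$, then also
$$\mathbb E\operatorname{err}(\hat\theta)\le C\varepsilon .$$
Both bounds remain true if the labels older than $N$ steps are chosen adversarially.

The learning term counts all $mN$ recent comparisons in full, whatever their weights. If $\gamma\le e^{-m/d}$, then $\gamma^{N/4}\le e^{-mN/(4d)}\le2d/(mN)$, which gives the following.

**Corollary 1 (No tuning).** Suppose Assumption 1 holds, $d\ge30$ and $\gamma\le e^{-m/d}$. Every fully trained estimator satisfies
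$$\mathbb E\operatorname{err}(\hat\theta)\le C\min_{1\le N<T}\Big\{\frac d{mN}+\rho(N)\Big\}.$$

The condition on $\gamma$ holds whenever $h\le d$, which is the range where a bound containing $d/h$ is uninformative.

**Optimality.** No estimator improves on this order, even if it knows the profile.

**Theorem 2 (Lower bound).** Let $Z\sim\mathcal N(0,I_d)$.

(a) For every nondecreasing $\bar\rho\ge0$ and every estimator, there is a preference sequence with deterministic labels and $\rho\le\bar\rho$ such that
$$\mathbb E\operatorname{err}(\hat\theta)\ge c\min\Big\{1,\ \min_{1\le N<T}\Big(\frac d{mN}+\bar\rho(N)\Big)\Big\}.$$

(b) An estimator that reads only the newest $L$ comparisons has $\mathbb E\operatorname{err}(\hat\theta)\ge c\min\{1,d/L\}$ for some constant, deterministic preference.

Part (b) separates discounting from windowing. On stationary noiseless data, a fixed sliding window has an error floor, whereas the error with a fixed discount tends to zero as $T\to\infty$.

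**Regularization.** The restriction $\lambda\le\gamma^{2N}$ reflects a real limit on memory.

**Theorem 3 (Memory under a ridge penalty).** Let $Z\sim\mathcal N(0,I_d)$, let the preference be constant and deterministic, and let $0<\lambda\le1$. For a universal constant $C_2$ and every $T$, the minimizer of $\mathcal L_\lambda$ satisfies
$$\mathbb E\operatorname{err}(\hat\theta)\ge c\min\Big\{1,\frac d{mJ}\Big\},\qquad J=\Big\lceil\frac{C_2\log(2hd/\lambda)}{\log(1/\gamma)}\Big\rceil .$$

Theorem 1 with $N=\lfloor\log\lambda/(2\log\gamma)\rfloor$ matches this. For fixed $d\ge30$, $m$ and $\gamma$, all small enough $\lambda$, and $T>N$,
$$\mathbb E\operatorname{err}(\hat\theta)\asymp\frac dm\cdot\frac{\log(1/\gamma)}{\log(1/\lambda)}$$
with universal constants.

**Feature geometry.** Theorem 1 has no distribution-free version.

**Proposition 1.** Let $m=1$ and $\gamma=1/2$. There are stationary Bradley–Terry instances with arbitrarily small $\eta$ on which, for all large $T$, every fully trained estimator has error at least $1/5$ with probability at least a universal $c>0$.

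## 5. Drift Scenarios

We apply Corollary 1, under its hypotheses, to the three scenarios that Son et al. test empirically.

**What happens under sudden drift?** Suppose labels follow the current preference deterministically from time $t_{\rm cp}<T$ onward. Taking $N=T-t_{\rm cp}$ gives
$$\mathbb E\operatorname{err}(\hat\theta)\le \frac{Cd}{m(T-t_{\rm cp})}.$$
This is the optimal rate for a learner who is told the change point. It does not depend on how many preferences flipped.

**What happens under gradual drift?** Suppose $\rho(N)\le2\eta+\Delta N$. Taking $N=\min\{T-1,\lceil\sqrt{d/(m\Delta)}\rceil\}$ gives
$$\mathbb E\operatorname{err}(\hat\theta)\le C\big(\eta+\sqrt{d\Delta/m}+\Delta+d/n\big).$$
The algorithm uses neither $\Delta$ nor $\eta$.

**What happens under no drift?** Here $\rho(N)\le2\eta$, so $\mathbb E\operatorname{err}(\hat\theta)\le C(\eta+d/n)$. With enough data, an arbitrarily strong discount costs at most a constant multiple of the Bayes error. This resembles the guarantee of Cover & Hart (1967) for the nearest-neighbor rule.

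## 6. Conclusion

The nominal memory of NS-DPO can greatly understate how much data it uses. With well-spread features and accurate optimization, any sufficiently strong discount attains the minimax error under every drift profile, up to a constant.

The guarantee concerns the ranking of responses and is most informative when label noise is small. It does not control the scale of the reward, so it gives no bound on KL-regularized regret. It also does not say how quickly gradient methods reach the required accuracy. Those questions remain open here.

## Appendix Contents

Appendix A states the outside results we use and verifies Assumption 1 for log-concave laws. Appendix B proves Theorem 1. Appendix C proves Theorems 2 and 3 and Proposition 1. We write $x_\pm=\max\{\pm x,0\}$.

## A. Standard Tools

Let $B_q$ be the unit ball of $\mathbb R^q$, so that $\operatorname{vol}(B_q)\le(2\pi e/q)^{q/2}$. For a convex body $K$, let $H_K(y)=\max_{v\in K}v^\top y$ and $K^\circ=\{y:H_K(y)\le1\}$.

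- **(F1) Khatri–Šidák inequality.** If $g$ is centered Gaussian, $K$ is symmetric and convex, and $D$ is a symmetric slab, then $\mathbb P(g\in K\cap D)\ge\mathbb P(g\in K)\,\mathbb P(g\in D)$.
- **(F2) Blaschke–Santaló inequality.** For a symmetric convex body $K\subset\mathbb R^q$, $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\operatorname{vol}(B_q)^2$.
- **(F3) Densities of sums** (Bobkov & Chistyakov, 2014). Let $\mathsf M(W)$ be the essential supremum of the density of $W$. For independent vectors in $\mathbb R^q$, $\mathsf M(\sum_kW_k)^{-2/q}\ge e^{-1}\sum_k\mathsf M(W_k)^{-2/q}$.
- **(F4) Uniform convergence for halfspaces.** For $l$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-2lx^2}$, the empirical and true masses of every halfspace differ by at most $C\sqrt{d/l}+x$.

**Log-concave features.** An isotropic log-concave density $f$ on $\mathbb R^j$ has $\|f\|_\infty\le C^j$ (Klartag & Lehec, 2025). It also satisfies $\mathbb Ee^{c\,v^\top Z}\le2$ for unit $v$, and for $j=2$ it is at least $c$ on a centered disc of radius $c$ (Lovász & Vempala, 2007). These constants are universal.

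To obtain pointwise decay, fix $z\neq0$ and let $v=z/\|z\|$. Log-concavity gives
$$f\big((z+y)/2\big)\ge\sqrt{f(z)/\|f\|_\infty}\;f(y).$$
Multiply by $e^{c\,v^\top(z+y)/2}$, integrate over $y$, and use $\mathbb Ee^{c\,v^\top Z/2}\ge1$. This yields $f(z)\le4^{j+1}\|f\|_\infty e^{-c\|z\|}$. Marginals of isotropic log-concave laws are isotropic and log-concave, so Assumption 1 follows.

**Weighted sums.** Let $V_k\ge0$ be independent with $\mathbb Ee^{cV_k}\le1+\zeta$, and let $p_k\in[0,1]$. Jensen's inequality gives $\mathbb Ee^{cp_kV_k}\le e^{\zeta p_k}$. By Markov's inequality, for $s>1$,
$$\sum_kp_kV_k\le c^{-1}\Big(\zeta\sum_kp_k+2\log s\Big)\quad\text{with probability at least }1-s^{-2}.\tag{1}$$

## B. Error Analysis

Write $u=u_T$. Integrating the two-dimensional density bounds in polar coordinates gives, for nonzero $\theta,\theta'$,
$$c\,\angle(\theta,\theta')\le\mathbb P(\operatorname{sign}\theta^\top Z\ne\operatorname{sign}\theta'^\top Z)\le C\,\angle(\theta,\theta').\tag{2}$$

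For a comparison $(Z,Y)$, let $\mu=Yu^\top Z$, and let $W$ be the projection of $YZ$ onto $u^\perp$. Call the comparison *$\varepsilon$-current* if $\mathbb P(\mu\le0)\le2\varepsilon$. This is a property of its law.

Since $\operatorname{sign}u^\top Z$ is the Bayes predictor of $Y^{(T)}$, we have $\eta\le\rho(N)$. Hence $\mathbb P(\mu_k\le0)\le\rho(N)+\eta\le2\rho(N)$ for $k\le mN$. The newest $mN$ comparisons are therefore $\varepsilon$-current for the $\varepsilon$ of Theorem 1.

### B.1. Conflicting Labels Have Small Margins

**Lemma 1.** There is $\varepsilon_0\in(0,1/4]$, depending only on $A$, such that every $\varepsilon$-current comparison with $0<\varepsilon\le\varepsilon_0$ has the following properties.

(a) If $\varepsilon\le r\le1/4$ and $\|\theta-u\|\le2r$, then $\mathbb P(Y\theta^\top Z\le-xr)\le Cre^{-cx}$ for all $x\ge0$.

(b) $c\varepsilon\le\mathbb P(\mu\le\varepsilon)\le C\varepsilon$ and $\mathbb E[\|W\|^2;\mu\le\varepsilon]\le Cd\varepsilon$. Given $\mu\le\varepsilon$, the vector $W$ has density at most $C^d$ on $u^\perp$.

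*Proof.* Let $(\beta,u')$ be the parameters of the label. Its Bayes error $\mathbb E\sigma(-\beta|u'^\top Z|)$ is at least $c\min\{1,1/\beta\}$ and at most $2\varepsilon$. The signs of $u^\top Z$ and $u'^\top Z$ therefore differ with probability at most $4\varepsilon$. For small $\varepsilon_0$, these facts and (2) give
$$1/\beta\le C\varepsilon,\qquad\|u-u'\|\le C\varepsilon .$$

(a) Let $y$ be the projection of $Z$ onto a plane containing $u'$ and $\theta$. Then $|(\theta-u')^\top Z|\le C_0r\|y\|$ for a constant $C_0$. Suppose $Y\theta^\top Z\le-xr$. There are two cases.

- If $|u'^\top Z|\le2C_0r\|y\|$, then $y$ lies in a double sector of angle at most $Cr$, and $\|y\|\ge x/(3C_0)$. This has probability at most $Cre^{-cx}$.
- Otherwise $Yu'^\top Z<0$ and $|u'^\top Z|\ge2xr/3$. This has probability at most $C\int_{2xr/3}^\infty e^{-\beta z}\,dz\le Cre^{-cx}$.

(b) Let $E$ be a subspace of dimension $j\ge2$ containing $u$ and $u'$. Write the projection of $Z$ onto $E$ as $xu+y$ with $y\perp u$. If $|x|>C\varepsilon(1+\|y\|)$, then $u'^\top Z$ has the sign of $x$ and magnitude at least $|x|/4$. In that case the event $\mu\le\varepsilon$ has conditional probability at most $e^{-c|x|/\varepsilon}$.

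Integrating over $x$, the law of $y$ restricted to $\{\mu\le\varepsilon\}$ has density at most
$$C\varepsilon A^j(1+\|y\|)e^{-\|y\|/A}.$$
Taking $j\le3$ gives $\mathbb P(\mu\le\varepsilon)\le C\varepsilon$, and $\mathbb E[(v^\top Z)^2;\mu\le\varepsilon]\le C\varepsilon$ for each unit $v\perp u$. Summing over an orthonormal basis gives the moment bound. Also $\mathbb P(\mu\le\varepsilon)\ge\mathbb P(|u^\top Z|\le\varepsilon)\ge c\varepsilon$. Taking $j=d$ now gives the conditional density bound, because $W=\pm y$. ∎

### B.2. Recent Comparisons Are Separable

The next lemma is the main step. A window may contain order $d$ labels that contradict $u$, yet a small tilt of $u$ fits all of them and spoils none of the others.

Put $p(s)=s^{-7/4}$ if $d\ge30$, and $p(s)=s^{-1}$ otherwise. Let $s_0$ be a large constant depending only on $A$.

**Lemma 2.** Let $s\ge s_0$, $\varepsilon\le\varepsilon_0$ and $r=\varepsilon\sqrt s\le1/4$. Consider $M\le d/(s\varepsilon)$ independent $\varepsilon$-current comparisons. With probability at least $1-Cp(s)$, there is $v\perp u$ with $\|v\|\le2r$ such that
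$$Y_k(u+v)^\top Z_k\ge\tfrac12\max\{\mu_k,\varepsilon\}\qquad\text{for all }k\le M.$$

*Proof.* Let $S=\{k\le M:\mu_k\le\varepsilon\}$, so that $\mathbb E|S|\le Cd/s$. If $S$ is empty, take $v=0$. This settles the case $d<30$.

Assume now that $q=d-1\ge29$. Define
$$K=\{v\in u^\perp:\ \|v\|\le2r,\ \ |W_k^\top v|\le\mu_k/2\ \text{ for all }k\notin S\}.$$
Since $Y_k(u+v)^\top Z_k=\mu_k+W_k^\top v$, it suffices to find $v\in K$ with
$$W_k^\top v=b_k:=\varepsilon-\mu_k\qquad\text{for all }k\in S.\tag{3}$$

*Step 1: $K$ is large.* Let $g\sim\mathcal N(0,r^2I_q/q)$ on $u^\perp$, independent of the data. Then $\mathbb P(\|g\|\le2r)\ge3/4$. A standard normal $\xi$ satisfies $1/\mathbb P(|\xi|\le x)\le1+C/x^2$ for all $x>0$. Repeated use of (F1) gives $\mathbb P_g(g\in K)\ge3/(4\Pi)$, where
$$\Pi=\prod_{k\le M}\Big(1+C\,\mathbf 1\{\mu_k>\varepsilon\}\frac{r^2\|W_k\|^2}{q\mu_k^2}\Big).$$

The two-dimensional density bound gives $\mathbb E[\|W_k\|^2\mu_k^{-2};|\mu_k|>\varepsilon]\le Cq/\varepsilon$. By independence, $\mathbb E\Pi\le\exp(CMr^2/\varepsilon)\le e^{Cd}$.

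The density of $g$ is at most $(q/(2\pi r^2))^{q/2}$, so $\operatorname{vol}(K)\ge(cr/\sqrt q)^q/\Pi$. By (F2),
$$\mathbb E\operatorname{vol}(K^\circ)\le\big(C/(r\sqrt q)\big)^q.\tag{4}$$

*Step 2: the system (3) is small.* Put $\kappa=s^{-1/8}$. With probability at least $1-Cs^{-7/4}$,
$$|S|\le q/8,\qquad\sum_{k\in S}b_k^2\le\kappa^2r^2q,\qquad\sum_{k\in S}\|W_k\|^2\le s^{3/4}q^2.\tag{5}$$
For the first bound, take $l=\lfloor q/8\rfloor+1\ge4$ and use $\mathbb P(|S|\ge l)\le(e\,\mathbb E|S|/l)^l\le(C/s)^l$.

The other two follow from Markov's inequality. By Lemma 1, with part (a) applied to $\theta=u$ at scale $\varepsilon$, the two sums have means at most $CM\varepsilon^3\le Cd\varepsilon^2/s$ and $CMd\varepsilon\le Cd^2/s$.

*Step 3: a bound on a grid.* For $\nu\in\mathbb R^S$, write $W(\nu)=\sum_{k\in S}\nu_kW_k$. Let
$$\mathcal G=\{\nu\in(sq)^{-1/2}\mathbb Z^S:\ 1/2\le\|\nu\|\le2\}.$$
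If $|S|\le q/8$, a volume count in dimension $\lfloor q/8\rfloor$ gives $|\mathcal G|\le(C\sqrt s)^{q/8}$.

Condition on $S$ and on the comparisons outside $S$. This fixes $K$ and $\mathcal G$. The vectors $W_k$ for $k\in S$ remain independent, with densities at most $C^q$ by Lemma 1(b). By (F3), $W(\nu)$ has density at most $C^q$ for each $\nu\in\mathcal G$. The conditional probability that $H_K(W(\nu))\le3\kappa r\sqrt q$ is therefore at most $(C\kappa r\sqrt q)^q\operatorname{vol}(K^\circ)$.

A union bound and (4) give
$$\mathbb P\Big(|S|\le q/8,\ \min_{\nu\in\mathcal G}H_K(W(\nu))\le3\kappa r\sqrt q\Big)\le(C\sqrt s)^{q/8}(C\kappa)^q\le(Cs^{-1/16})^q.\tag{6}$$
Since $q\ge28$ and $s\ge s_0$, this is at most $Cs^{-7/4}$.

*Step 4: from the grid to the sphere.* We use random rounding, as in Livshyts (2021). Suppose (5) holds and the event in (6) does not. Given a unit vector $\nu\in\mathbb R^S$, round its coordinates independently and without bias to adjacent grid values. The result $\nu'$ has $\|\nu'-\nu\|\le s^{-1/2}$, so it lies in $\mathcal G$. Over the rounding,
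$$\mathbb E\|W(\nu')-W(\nu)\|^2\le\frac1{sq}\sum_{k\in S}\|W_k\|^2\le\kappa^2q .$$
Some $\nu'\in\mathcal G$ thus has $\|W(\nu')-W(\nu)\|\le\kappa\sqrt q$. As $H_K$ is $2r$-Lipschitz,
$$H_K(W(\nu))\ge\kappa r\sqrt q\ge\|b\|\ge\nu^\top b .$$
The left side is the support function, at $\nu$, of the compact convex set $\{(W_k^\top v)_{k\in S}:v\in K\}$. Since $\nu$ was arbitrary, this set contains $b$, which proves (3). ∎

### B.3. Few Disagreements Imply a Small Angle

The next lemma is a form of the logarithm-free bound for halfspaces of Balcan & Long (2013) that allows some mistakes.

**Lemma 3.** Let $0<\alpha\le1/(4A)$ and $L\alpha\ge Cd$. With probability at least $1-2e^{-cL\alpha}$, every $\theta$ that is zero or has $\angle(\theta,u)\ge4A\alpha$ satisfies
$$\#\{k\le L:\ u^\top Z_k>0\ge\theta^\top Z_k\}\ge cL\alpha .$$

*Proof.* The slab $\{0<u^\top z\le\alpha\}$ has probability between $c\alpha$ and $C\alpha$. By Chernoff's bound it contains at least $cL\alpha$ of the points, except with probability $e^{-cL\alpha}$.

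For each unit $v\perp u$, the halfspace $\{v^\top z\le-1/(4A)\}$ has probability at least $c$ conditional on the slab. This follows from the lower density bound on the rectangle $(0,\alpha]\times[-\frac1{2A},-\frac1{4A}]$. Apply (F4) to the points in the slab. Except with probability $e^{-cL\alpha}$, every such halfspace contains at least $cL\alpha$ of them.

Write $\theta/\|\theta\|=u\cos\psi+v\sin\psi$ with $\psi\in[4A\alpha,\pi]$. On the points just found,
$$\theta^\top z/\|\theta\|\le\alpha(\cos\psi)_+-\frac{\sin\psi}{4A}\le0 .$$
The case $\theta=0$ is immediate. ∎

### B.4. Proof of Theorem 1

Fix $s\ge s_0$ and put $\alpha=C_1\varepsilon s^{3/2}\log s$, where the large constant $C_1$ is chosen last. We prove
$$\mathbb P\big(\operatorname{err}(\hat\theta)>C\alpha\big)\le Cp(s).\tag{7}$$
This is trivial if $\alpha>1/(4A)$. Otherwise we may assume $\varepsilon\le\varepsilon_0$ and $r=\varepsilon\sqrt s\le1/4$.

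**Windows.** Define
$$j=\Big\lfloor\frac d{2ms\varepsilon}\Big\rfloor,\qquad j_0=\Big\lceil\frac1{2(1-\gamma)}\Big\rceil,\qquad L=m(j+j_0).$$
Since $\varepsilon\ge d/(mN)$, we have $j\le N/4$. Bernoulli's inequality gives $\gamma^{j_0-1}\ge1/2>\gamma^{N/4}$, so $j_0-1<N/4$. Hence the integer $j+j_0$ is at most $N$. Moreover,
$$L\ge h/2,\qquad s\varepsilon L\ge d/2,\qquad w_k\ge\gamma^j/2\ \text{ for }k\le L.\tag{8}$$

**Comparator.** Apply Lemma 2 to the newest $2jm$ comparisons. Let $v$ be the vector of least norm satisfying its conclusion, or $0$ if there is none. Then $v$ depends only on those comparisons. Set
$$G=1+2j\log(1/\gamma),\qquad\theta^\circ=\frac{2G}\varepsilon(u+v).$$
Note that $G\gamma^j\le2$. We bound $\mathcal L_\lambda(\theta^\circ)$ in four parts. The bounds hold together with probability at least $1-Cp(s)$.

*Separated comparisons, $k\le2jm$.* Lemma 2 and $\ell(x)\le e^{-x}$ give
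$$\ell(Y_kZ_k^\top\theta^\circ)\le e^{-G\max\{\mu_k/\varepsilon,\,1\}}\le\gamma^{2j}e^{-(\mu_k)_+/\varepsilon}.$$
The variables $e^{-(\mu_k)_+/\varepsilon}$ are independent, lie in $[0,1]$ and have mean at most $C\varepsilon$. By (1), this part contributes at most $C\gamma^{2j}(\varepsilon h+\log s)$.

*Other recent comparisons, $2jm<k\le mN$.* Condition on $v$ and put $x_k=Y_k(u+v)^\top Z_k$. From $\ell(x)\le x_-+e^{-|x|}$,
$$\ell(Y_kZ_k^\top\theta^\circ)\le2G\sqrt s\,V_k,\qquad V_k=(x_k)_-/r+e^{-|x_k|/r}.$$
Lemma 1(a) and the bounded density of $(u+v)^\top Z_k$ give $\mathbb Ee^{cV_k}\le1+Cr$. The numbers $w_k/\gamma^{2j}$ are at most $1$ and sum to at most $h$. By (1), this part contributes at most $CG\gamma^{2j}(s\varepsilon h+\sqrt s\log s)$.

*Stale comparisons, $k>mN$.* Whatever the label, the loss is at most $1+(2G/\varepsilon)|(u+v)^\top Z_k|$. Given $v$, these projections are independent with uniformly exponential tails. By (1) and $\gamma^N\le\gamma^{2j}\varepsilon^2$, this part contributes at most
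$$CG\gamma^N\varepsilon^{-1}(h+\log s)\le CG\gamma^{2j}\varepsilon(h+\log s).$$

*Penalty.* Since $\lambda\le\gamma^{2N}$ and $\varepsilon^2\ge\gamma^{N/2}$, we have $\lambda\|\theta^\circ\|^2\le CG^2\gamma^{3N/2}\le CG\gamma^{2j}$.

Add the four parts and use $G\gamma^j\le2$. Definition 1 then gives
$$\mathcal L_\lambda(\hat\theta)\le2\mathcal L_\lambda(\theta^\circ)+\gamma^N\le C\gamma^j\big(s\varepsilon h+\sqrt s\log s\big).\tag{9}$$

**Counting mistakes.** By (8), each $k\le L$ with $Y_k\hat\theta^\top Z_k\le0$ contributes at least $\frac12\gamma^j\log2$ to the loss. The factor $\gamma^j$ cancels against (9), so there are at most $C(s\varepsilon h+\sqrt s\log s)$ such indices. By (1), at most $C(\varepsilon L+\log s)$ indices $k\le L$ have $\mu_k\le0$, except with probability $s^{-2}$.

Every index with $u^\top Z_k>0\ge\hat\theta^\top Z_k$ is of one of these two kinds. By (8), the number of such indices $k\le L$ is at most
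$$C\varepsilon L\,s^{3/2}\log s=(C/C_1)\,L\alpha,$$
where $C$ does not depend on $C_1$.

Also $L\alpha\ge\frac12C_1d\sqrt s\log s$. For large $C_1$, Lemma 3 applies with failure probability at most $2s^{-2}$, and it forces $\hat\theta\ne0$ and $\angle(\hat\theta,u)<4A\alpha$. By (2), $\operatorname{err}(\hat\theta)\le\eta+C\alpha\le C\alpha$. This proves (7).

**Probability and expectation.** Taking $s=C/\delta$ in (7) gives the first claim. For $d\ge30$, use $s^{3/2}\log s\le Cs^{8/5}$ to obtain $\mathbb P(\operatorname{err}(\hat\theta)>C\varepsilon x)\le Cx^{-35/32}$ for $x\ge1$. Integrating over $x$ gives the second claim. ∎

## C. Lower Bounds

### C.1. Proof of Theorem 2

We prove a localized form of the $d/n$ lower bound of Long (1995). Let $q=d-1$ and $0<r\le1$. Draw $\omega$ uniformly from $\{\pm1\}^q$ and put
$$u_\omega=\frac{(1,\ r\omega/\sqrt q)}{\sqrt{1+r^2}}.$$

*Claim.* Suppose $u_T=u_\omega$, and the estimator sees at most $q/(24r)$ labels of the form $\operatorname{sign}u_\omega^\top Z$, while all other labels it sees are fixed functions of their features. Then $\mathbb E\operatorname{err}(\hat\theta)\ge r/18$.

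Given $Z=(z_1,z')$, Hoeffding's inequality shows that such a label differs from $\operatorname{sign}z_1$ with probability at most $\exp(-qz_1^2/(2r^2\|z'\|^2))$. The binary entropy, in nats, satisfies $\mathsf H(x)\le2\sqrt x$. Integrating over $z_1$, the conditional entropy of the label given $Z$ is at most $2\sqrt2\,r\,\mathbb E\|z'\|/\sqrt q\le3r$. The mutual information between $\omega$ and the data is thus at most $q/8$.

Estimate $\omega_i$ by the sign of coordinate $i+1$ of $\hat\theta$, and let $D$ be the fraction of wrong signs. Fano's inequality in each coordinate and concavity of $\mathsf H$ give $\log2-\mathsf H(\mathbb ED)\le1/8$. Hence $\mathbb ED\ge1/4$. For $\hat\theta\ne0$,
$$\operatorname{err}(\hat\theta)=\frac{\angle(\hat\theta,u_\omega)}\pi\ge\frac1\pi\Big\|\frac{\hat\theta}{\|\hat\theta\|}-u_\omega\Big\|\ge\frac{rD}{\sqrt2\,\pi},$$
and $\operatorname{err}(0)=1$. The claim follows.

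For (b), take the constant preference $u_\omega$ with $r=\min\{1,q/(24L)\}$.

For (a), let $\varepsilon_*$ be the outer minimum in the statement, and let $N_0$ be the number of $N$ with $\bar\rho(N)<\varepsilon_*/2$. Then $mN_0\le2d/\varepsilon_*\le4q/\varepsilon_*$. Take $r=\varepsilon_*/96$. Use $u_\omega$ at times $T-N_0,\dots,T$ and the first basis vector at earlier times. Then $\rho(N)=0$ for $N\le N_0$, and $\rho(N)\le r\le\bar\rho(N)$ otherwise, so the claim applies.

In both parts, some fixed $\omega$ has at least the average error. ∎

### C.2. Proof of Theorem 3

Let $\tilde\theta$ minimize $\mathcal L_\lambda$ with the terms $k>mJ$ deleted. By Theorem 2(b) and rotation invariance,
$$\mathbb E\operatorname{err}(\tilde\theta)\ge c\min\{1,d/(mJ)\}.\tag{10}$$

Put $U=\sum_{k>mJ}w_k\|Z_k\|$ and $V=2+\sum_kw_k\|Z_k\|^2$. Strong convexity gives $\|\hat\theta-\tilde\theta\|\le U/(2\lambda)$. The gradient of $\mathcal L_\lambda$ is $V$-Lipschitz and every $\mu_k$ is nonnegative, so
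$$V\|\hat\theta\|\ge\|\nabla\mathcal L_\lambda(0)\|\ge\tfrac12|u^\top Z_1|.$$
It follows that
$$|\operatorname{err}(\hat\theta)-\operatorname{err}(\tilde\theta)|\le\min\Big\{1,\frac{\|\hat\theta-\tilde\theta\|}{\|\hat\theta\|}\Big\}\le\Big(\frac{UV}{\lambda|u^\top Z_1|}\Big)^{1/4}.$$

We have $\mathbb EU\le\gamma^Jh\sqrt d$, $\mathbb EV\le2hd$ and $\mathbb E|u^\top Z_1|^{-1/2}\le C$. Let $\zeta=\lambda/(2hd)\le1/4$, so that $\gamma^J\le\zeta^{C_2}$. By Hölder's inequality, the expected difference of the errors is at most $C\zeta^{(C_2-2)/4}$.

On the other hand, $mJ\le m+C_2h\log(1/\zeta)\le2C_2\zeta^{-2}$. For a large universal $C_2$, the expected difference is less than half the right side of (10). ∎

### C.3. Proof of Proposition 1

Let $b$ be a large integer, and use an orthonormal basis $e_0,\dots,e_{b^3}$. With probability $1/b$, let $Z=e_0$. Otherwise let $Z=be_0\pm e_i$, with the sign and the index $i\ge1$ uniform. Take $u_t=e_0$ and $\beta_t=1$ at all times. Then $\eta\le1/b+e^{-b}$.

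Let $T>2b$. Consider the event that, among the newest $2b$ comparisons:

- exactly one has $Z=e_0$;
- that comparison is among the newest $b$ and has label $-1$;
- the others use distinct indices $i$.

Its probability is at least $(1-1/b)^{2b-1}\sigma(-1)(1-2/b)\ge c$.

On this event, set $\theta_0=-2b$. For each index $i$ used by these comparisons, set $\theta_i=\pm2b(b+1)$ with the sign that favors its label. Set all other coordinates to zero. The newest $2b$ comparisons then have margin at least $2b$, and every comparison has loss at most $5b^2$. Hence
$$\inf\mathcal L_0\le2e^{-2b}+10b^2\,2^{-2b}.$$

Any $\theta$ with $\theta_0\ge0$ has loss at least $2^{-b}\log2$. For large $b$, every fully trained estimator therefore has $\hat\theta_0<0$.

For each $i$, such an estimator gives a negative score to at least one of $be_0\pm e_i$, and the label of that vector is $+1$ with probability at least $1/2$. Thus $\operatorname{err}(\hat\theta)\ge(1-1/b)/4\ge1/5$. ∎
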